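\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\ps}{\pi^\star}
\newcommand{\Qo}{Q^\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{overlap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\Gap}{Gap}

\title{Exact Bayes Risk and Polynomial-Time Bayes-Optimal Estimation for Attributed Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matching of two correlated Gaussian or dense Erd\H{o}s--R\'enyi graphs whose nodes carry attributes with an arbitrary joint law. Earlier work locates the recovery thresholds for high-dimensional Gaussian features. We determine the Bayes risk itself, and we give conditions under which it is attained efficiently. The two graphs turn out to be equivalent to one additional Gaussian score for each candidate pair of nodes, with a strength fixed by a scalar variational problem. This reduces the planted quadratic assignment problem to a linear one, and gives the conditional entropy of the matching up to $n^{-1/2+o(1)}$ nats per node. We then construct a polynomial-time algorithm which reaches the first stationary point of the variational problem, for every attribute law and down to edge correlations of order $n^{-1/2}$. When that point is the unique maximizer, the algorithm is Bayes-optimal both for the mean squared error and for the number of correctly matched nodes.
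\end{abstract}

\section{Introduction and related work}
Two anonymized networks on the same users can be matched through the features of their nodes, through their edges, or through both. We recall what is known in each case before describing our contribution to the third.

\subsection{Matching from features}
With features alone, matching is a linear assignment problem. Its thresholds in Gaussian models are studied in \cite{DCK,KNW,WYFM}. In low dimension there is a critical noise level at which each node has a few plausible partners, and the question becomes that of Bayesian inference \cite{FWY}. There is no computational obstacle in principle: the posterior is a weighted measure on bipartite perfect matchings, which can be sampled in polynomial time \cite{JSV}.

\subsection{Matching from edges}
With edges alone, matching is a quadratic assignment problem. For Gaussian graphs on $n$ nodes with correlation $\rho$, recovery jumps from impossible to exact at $n\rho^2=4\log n$ \cite{Gan,WXY}. Intermediate recovery fractions appear in sparse graphs \cite{Du}. Polynomial-time algorithms are known for constant $\rho$ \cite{DL,MWXY}, including one of message passing type \cite{Li}. Low-degree polynomials fail once $\rho$ is below an inverse power of $\log n$ \cite{EG}.

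\subsection{Matching from both: attributed graph matching}
The closest work, and our starting point, is that of Ahmad Yarandi and Ganassali \cite{AG}. They consider Gaussian features of dimension $d=\omega(\log n)$ and correlation $\eta$. Writing $n\rho^2=x\log n$ and $d\eta^2=y\log n$, they place the exact recovery threshold at $x+y=4$, and the partial and almost exact thresholds at $x+2y=4$. They propose these thresholds as a benchmark for efficient algorithms. Huang, Tian and Yang \cite{HTY} obtain bounds for the same model, and prove convergence of gradient descent on a quadratic relaxation. For attributed Erd\H{o}s--R\'enyi graphs, exact recovery is characterized in \cite{YC}, and \cite{WWW} gives sufficient conditions for efficient exact recovery at vanishing edge correlation.

These results say when the error tends to zero or to one. We ask how much the edges add to a given set of attributes, and whether an efficient algorithm can collect all of it. We answer the first question for every attribute law, and we give an algorithm with a guarantee expressed by the same formula. To our knowledge, no earlier work on dense graph matching identifies a Bayes risk strictly between its trivial values, or attains one in polynomial time.

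Our results have the same form as the theory of rank-one matrix estimation with i.i.d.\ priors \cite{BDM,LM}, from which we borrow two interpolation arguments \cite{KXZ,EK} and Gaussian conditioning \cite{Bol,BM}. Two obstacles are specific to matching. First, the relevant operator is the Kronecker product of the adjacency matrices, which has $n^4$ entries but only about $n^2$ random parameters. We encode the whole trajectory of the algorithm as a near-minimizer of a single function, and compare minima with those for a Wigner matrix. Second, state evolution for non-separable denoisers \cite{BMN} requires regularity, whereas the posterior mean of a matching can be unstable because of long alternating cycles. We replace it by the Bayes estimator for an exponential loss, which we show to be both stable and nearly optimal.

\section{Problem formulation and main results}
\subsection{Notations}
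We view $\dR^{n\times n}$ as a Euclidean space, with Frobenius norm $|\cdot|$ and entrywise $\ell^1$ norm $\|\cdot\|_1$. A permutation $\pi$ of $[n]$ is represented by the unit vector $\theta_\pi$ with entries $n^{-1/2}\mathbf 1\{\pi(i)=j\}$. Then $\ov(\pi,\pi'):=\ip{\theta_\pi}{\theta_{\pi'}}$ is the fraction of nodes on which $\pi$ and $\pi'$ agree. We set $\|z\|_*:=\max_\pi|\ip{z}{\theta_\pi}|\le|z|$.

Let $\cD$ be the set of matrices $U/\sqrt n$ with $U$ doubly substochastic, that is, nonnegative with row and column sums at most one. It contains every $\theta_\pi$ and lies in the unit ball. We write w.h.p.\ for ``with probability $1-o(1)$''.

\subsection{Problem formulation}
Let $\ps$ be a uniform permutation and $\theta:=\theta_{\ps}$. Given $\ps$, the following two observations are independent.
\begin{itemize}
\item \emph{Edges.} The matrices $A,B$ are symmetric with zero diagonal. The pairs $(A_{ij},B_{\ps(i)\ps(j)})_{i<j}$ are i.i.d.\ with zero means, unit variances and correlation $\rho>0$. They are either jointly Gaussian, or standardized Bernoulli$(p)$ variables with $p\in(0,1)$ fixed.
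\item \emph{Attributes.} The pairs $(X_i,Y_{\ps(i)})_{i\le n}$ are i.i.d. Their law $P$ may depend on $n$, and is only assumed to have a density $L$ with respect to the product of its marginals.
\end{itemize}
Write $S=(X,Y)$, $L_{ij}=L(X_i,Y_j)$, and $\mu(\pi):=\dP(\ps=\pi\mid S)\propto\prod_iL_{i\pi(i)}$. We put
\[
\lambda:=n\rho^2,\qquad N:=n\lambda,\qquad\text{and assume}\qquad 1/K\le\lambda\le K\log n
\]
for an arbitrary constant $K$. The error terms in both theorems are uniform in $P$. The Bayes risk is $\MMSE:=\E|\theta-\E[\theta\mid S,A,B]|^2$. Algorithms receive $A$, $B$, $(L_{ij})$ and the edge law. They use exact real arithmetic, and polynomial time refers to $n$ and the size of this input.

We compare this model with an \emph{assignment model} which has no graphs. There one observes $S$ and $R_t:=\sqrt{tn}\,\theta+G$, where $G$ has i.i.d.\ standard Gaussian entries. Define
\[
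h(t):=\tfrac1nH(\ps\mid S,R_t),\qquad m(t):=\E\big|\E[\theta\mid S,R_t]\big|^2 .
\]
The function $m$ is continuous and non-decreasing with values in $[0,1]$, and $h'=-(1-m)/2$ by the I-MMSE identity \cite{GSV}. Finally let
\begin{equation}\label{eq:Psi}
\Psi_\lambda(q):=h(\lambda q)-\frac\lambda4(1-q)^2,\qquad\text{so that}\qquad \Psi_\lambda'(q)=\frac\lambda2\big(m(\lambda q)-q\big).
\end{equation}
Let $\Psi^\star_\lambda$ be its maximum over $q\ge0$, and $q^\star(\lambda)\in[0,1]$ any maximizer.

\subsection{Main results}
Our first result determines the statistical limit.

\begin{theorem}[\textbf{Bayes risk}]\label{thm:risk}
For every attribute law the following holds.
\begin{itemize}
\item[$(i)$] (Entropy) $\left|\frac1nH(\ps\mid S,A,B)-\Psi_\lambda^\star\right|\le n^{-1/2+o(1)}$.
\item[$(ii)$] (Overlap) A sample $\sigma$ from the posterior satisfies $\E\big[\Psi^\star_\lambda-\Psi_\lambda(\ov(\sigma,\ps))\big]\le n^{-1/2+o(1)}$.
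\item[$(iii)$] (Risk) With $\lambda_\pm:=(1\pm n^{-1/4})\lambda$,
\[
1-q^\star(\lambda_+)-o(1)\le\MMSE\le1-q^\star(\lambda_-)+o(1).
\]
\end{itemize}
\end{theorem}

By \eqref{eq:Psi}, $q^\star(\lambda)$ solves $q=m(\lambda q)$. Our second result shows that the smallest solution is reached efficiently, up to an arbitrarily small margin.

\begin{theorem}[\textbf{Polynomial-time recovery}]\label{thm:alg}
Fix $\delta\in(0,1)$ and let $q_\delta:=\min\{q\ge0:m(\lambda q)\le q+\delta\}$. There is a randomized polynomial-time algorithm whose output $\widehat v$ satisfies
\[
\E|\theta-\widehat v|^2\le1-q_\delta
\]
for all large $n$ and every attribute law.
\end{theorem}

Say that the Bayes risk is \emph{efficiently attainable} if, for every $\delta>0$, some polynomial-time algorithm returns a matrix $\widehat v$ and a permutation $\widehat\pi$ such that, for large $n$,
\[
\E|\theta-\widehat v|^2\le\MMSE+\delta,\qquad \E\ov(\widehat\pi,\ps)\ge\sup_{\widetilde\pi}\E\ov(\widetilde\pi,\ps)-\delta .
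\]
The supremum is over all estimators, whatever their running time.

\begin{corollary}[\textbf{Efficient Bayes-optimal matching}]\label{cor}
The Bayes risk is efficiently attainable in each of the following cases.
\begin{itemize}
\item[$(i)$] The functions $q\mapsto m(\lambda q)$ converge uniformly on $[0,1]$ to some $m_\infty$, whose smallest fixed point is the unique maximizer of $q\mapsto\int_0^q(m_\infty(u)-u)\,du$.
\item[$(ii)$] The attributes are the Gaussian features of \cite{AG}, with $d$ i.i.d.\ coordinates of correlation $\eta\in(0,1)$, and we have $d\eta^2\to\infty$ and $n\rho^2\le\eta\sqrt{8\pi d}$.
\item[$(iii)$] We have $\limsup\lambda\chi<1$, where $\chi:=\frac1n\E\sum_C(k_C-1)^2$. The sum is over the connected components $C$ of the bipartite graph $\{(i,j):L_{ij}>0\}$, and $C$ has $k_C$ nodes on each side.
\end{itemize}
\end{corollary}

\subsection{Discussion}
Edges towards $qn$ correctly matched nodes act as $qn$ further feature coordinates of correlation $\rho$, with total signal-to-noise ratio $\lambda q$. Theorem~\ref{thm:risk} shows that this picture is exact, even when no node is matched with certainty. The function $m$ need not have a closed form. Given samples from $P$ and access to $L$, it can be estimated in polynomial time by \cite{JSV}.

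\paragraph{The line $x+2y=4$.} For Gaussian features in any dimension, let $\lambda=x\log n$ and $-d\log(1-\eta^2)=y\log n$ with $y<2$. By Lemma~\ref{lem:spec} below, $m(\lambda q)$ tends to the step function $\mathbf 1\{xq+y>2\}$ away from its jump. By \eqref{eq:Psi}, the maximizer moves from $0$ to $1$ when the jump crosses $q=1/2$. This is the threshold $x+2y=4$ of \cite{AG}.

\paragraph{Edges matter at bounded $n\rho^2$.} Take $d$ fixed and $1-\eta^2$ of order $n^{-2/d}$. Lemma~\ref{lem:spec} shows that $m(0)$ is bounded below and that $m(t)\to1$ as $t\to\infty$, uniformly in $n$. A large constant $\lambda$ therefore gives arbitrarily small error in polynomial time. As another example, suppose that partners share a uniform label among $n/c$ values, as with blocking in record linkage. Then $\chi\le c$, so the algorithm is Bayes-optimal for fixed $\lambda<1/c$.

\paragraph{What is not proved.} We give no hardness result when the smallest fixed point is not the maximizer, and we do not treat exact recovery. The algorithm relies on \cite{JSV} and is not meant to be practical.

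\subsection{Paper organization}
Section~\ref{sec:post} describes the posterior and states three lemmas. Section~\ref{sec:risk} proves Theorem~\ref{thm:risk}. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and Corollary~\ref{cor}. The lemmas are proved in the appendices.

\section{The posterior distribution}\label{sec:post}
Define a symmetric operator on $\dR^{n\times n}$, and its bilinear form, by
\[
Qv:=\frac{AvB}{\rho n},\qquad Q(u,v):=\ip{u}{Qv}.
\]
The log-likelihood of an edge pair $(a,b)$ is $\beta\rho\,ab$ plus a function of $a$ and a function of $b$, where $\beta=1+O(\rho)$. In the Gaussian case $\beta=1/(1-\rho^2)$. In the Bernoulli case, expand $\log(1+\rho ab)$ in the basis $1,a,b,ab$. Hence
\begin{equation}\label{eq:post}
\dP(\ps=\pi\mid S,A,B)\propto\mu(\pi)\exp\big(\tfrac12\beta N\,Q(\theta_\pi,\theta_\pi)\big).
\end{equation}

\subsection{Comparison with a spiked Wigner matrix}
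Let $W$ be an independent GOE operator on $\dR^{n\times n}$, normalized by
\[
\E\,W(u,v)W(u',v')=\ip u{u'}\ip v{v'}+\ip u{v'}\ip v{u'},
\]
and set $\Qo(u,v):=\ip\theta u\ip\theta v+N^{-1/2}W(u,v)$. The posterior given $(S,\Qo)$ is \eqref{eq:post} with $\Qo$ in place of $Q$ and $\beta=1$.

Let $\Phi$ be a $C^3$ function of finitely many values $Q(u,v)$ with $u,v\in\cD$. We call it \emph{tame} if, for $k=1,2,3$, the absolute values of all its partial derivatives of order $k$ sum to at most $n^{k-1+o(1)}$ at every point. By the chain rule, the following operations on uniformly tame functions preserve tameness:
\begin{itemize}
\item adding constants, and taking linear combinations of total absolute weight $n^{o(1)}$;
\item taking a soft maximum or minimum $b^{-1}\log\sum_jc_je^{b\Phi_j}$, with any number of terms, $c_j\ge0$ and $|b|\le n^{1+o(1)}$;
\item composing with a function of one variable whose first three derivatives are bounded by $n^{o(1)}$.
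\end{itemize}
Put $\zeta:=e^{-\sqrt{\log n}}$. It is $n^{-o(1)}$, and smaller than every fixed power of $1/\log n$.

\begin{lemma}\label{lem:comp}
Let $\Gamma$ be the maximum of $|\tr(AUAV)-\tr U\tr V|$ over doubly substochastic $U,V$. Then $\E\Gamma=O(n^{3/2}\sqrt{\log n})$. Moreover, conditionally on $(S,\ps)$, every tame $\Phi$ satisfies
\[
|\E\Phi(Q)-\E\Phi(\Qo)|\le n^{-1/2+o(1)}.
\]
If $J$ is everywhere within $\zeta$ of a tame function, then for all $a\in\dR$,
\begin{equation}\label{eq:transfer}
\dP\big(J(Q)>a+3\zeta\big)\le\dP\big(J(\Qo)>a\big)+n^{-1/2+o(1)}.
\end{equation}
\end{lemma}

\subsection{Two estimates for the assignment model}
Let $\mathcal H_t$ be minus the logarithm of the posterior probability of $\ps$ given $(S,R_t)$, so that $\E\mathcal H_t=nh(t)$.

\begin{lemma}\label{lem:conc}
For every $t\ge0$, the norm of $\mathcal H_t-nh(t)$ in $L^{\log n}$ is $O(\sqrt n\log^2n)$.
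\end{lemma}

\begin{lemma}\label{lem:spec}
Let $\iota_t:=\log L_{1\ps(1)}+t/2+\sqrt t\,Z$, with $Z$ an independent standard Gaussian. For all $t\ge0$ and $C\ge1$,
\[
\E\big[(1+ne^{-\iota_t})^{-1}\big]\le m(t)\le\dP(\iota_t\ge\log n-3C)+4/C .
\]
\end{lemma}

\section{The Bayes risk}\label{sec:risk}
For $w:[0,1]\to\dR$, define
\[
F_{w,\beta}(Q):=\frac1n\log\sum_\pi\frac{\mu(\pi)}{\mu(\ps)}\exp\Big(\frac{\beta N}2\big[Q(\theta_\pi,\theta_\pi)-Q(\theta,\theta)\big]+n\,w(\ov(\pi,\ps))\Big).
\]
By \eqref{eq:post}, $\E F_{0,\beta}(Q)=\frac1nH(\ps\mid S,A,B)$. The function $F_{w,\beta}$ is tame. Also $\E\max_\pi|\Qo(\theta_\pi,\theta_\pi)|=O(\sqrt{\log n})$ and $\beta=1+O(\rho)$. Lemma~\ref{lem:comp} thus gives
\begin{equation}\label{eq:F}
|\E F_{w,\beta}(Q)-\E F_{w,1}(\Qo)|\le n^{-1/2+o(1)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]\,
\paragraph{First step: lower bound.} We interpolate as in \cite{KXZ}. Fix $q\in[0,1]$. Let $H(s)$ be the entropy of $\ps$ given $S$, $R_{\lambda q(1-s)}$, and the spiked matrix with $N$ replaced by $sN$. Let $r$ be the overlap of $\ps$ with a sample from the corresponding posterior. The I-MMSE identity gives
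\[
H'(s)=-\frac N4(1-\E r^2)+\frac{Nq}2(1-\E r)=\frac N4\Big(\E(r-q)^2-(1-q)^2\Big)\ge-\frac N4(1-q)^2 .
\]
Since $H(0)=nh(\lambda q)$ and $H(1)=n\E F_{0,1}(\Qo)$, we obtain $\E F_{0,1}(\Qo)\ge\Psi^\star_\lambda$.

\paragraph{Second step: upper bound.} Following \cite{EK}, we fix the overlap with the truth. Condition on $(S,\ps)$. Let $Z_r$ be the part of the sum defining $F_{0,1}(\Qo)$ over permutations with $\ov(\pi,\ps)=r$, and suppose it is non-zero. For a Gaussian vector $\xi$ indexed by these permutations, put $\phi(\xi):=\E\log\sum_\pi e^{\xi_\pi}\mu(\pi)/\mu(\ps)$. Then
\[
\E[\log Z_r\mid S,\ps]=\tfrac N2(r^2-1)+\phi(\xi),\qquad \E[\mathcal H_{\lambda r}\mid S,\ps]\ge Nr(r-1)+\phi(\xi').
\]
Here $\xi,\xi'$ are centered, with covariances $Nu^2/2$ and $Nru$ at two permutations of mutual overlap $u$. The difference is $k(u)=\frac N2((u-r)^2-r^2)$. By Gaussian interpolation, $\phi(\xi)-\phi(\xi')$ is an average of $\frac12(k(1)-k(u))$, so it is at most $\frac N4(1-r)^2$. Adding the terms,
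\[
\E[\log Z_r\mid S,\ps]\le\E[\mathcal H_{\lambda r}\mid S,\ps]-\tfrac N4(1-r)^2 .
\]
There are at most $n+1$ values of $r$. Each $\log Z_r$ is $O(\sqrt N)$-Lipschitz in the standard Gaussians defining $W$. By Jensen's inequality, Lemma~\ref{lem:conc} also applies to $\E[\mathcal H_{\lambda r}\mid S,\ps]$. Therefore $\E\max_r(\log Z_r-n\Psi_\lambda(r))\le n^{1/2+o(1)}$. With $w:=\Psi^\star_\lambda-\Psi_\lambda\ge0$, this gives
\[
\E F_{w,1}(\Qo)\le\Psi^\star_\lambda+n^{-1/2+o(1)} .
\]

\paragraph{Third step: conclusion.} Since $F_{0,1}\le F_{w,1}$, the two steps and \eqref{eq:F} prove $(i)$. By Jensen's inequality, $F_{w,\beta}(Q)-F_{0,\beta}(Q)$ is at least the posterior average of $w(\ov(\sigma,\ps))$. This proves $(ii)$.

For $(iii)$, note that $\MMSE=1-\E\ov(\sigma,\ps)$, and that $t_\pm:=\lambda_\pm q^\star(\lambda_\pm)$ maximizes $h(t)+t/2-t^2/(4\lambda_\pm)$. Hence
\[
w(r)\ge\Psi_\lambda(t_\pm/\lambda)-\Psi_\lambda(r)\ge\tfrac14(\lambda^2r^2-t_\pm^2)(\lambda^{-1}-\lambda_\pm^{-1}).
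\]
So $w(r)$ is at least $\lambda n^{-1/4}/8$ times each of $(r-t_+/\lambda)_+^2$ and $(t_-/\lambda-r)_+^2$. By $(ii)$, both have mean $o(1)$ at $r=\ov(\sigma,\ps)$. Finally $t_\pm/\lambda=q^\star(\lambda_\pm)+o(1)$.
\end{proof}

\section{Polynomial-time recovery}\label{sec:alg}
The main task is to produce a short list containing a good estimate.

\begin{proposition}\label{prop:list}
Fix $\delta\in(0,1)$. There is a polynomial-time algorithm which returns $(\log n)^{O(1)}$ elements of $\cD$, with the following property. If $m(\lambda q)\ge q+\delta$ for all $q\in[0,\bar q]$ and $n$ is large, then with probability at least $1-\delta/20$ one of them satisfies $|\theta-v|^2\le1-\bar q-\delta/2$.
\end{proposition}

In this section, constants may depend on $\delta$, $K$ and $p$.

\subsection{A stable denoiser}
For $z\in\dR^{n\times n}$, let $\nu_z(\pi)\propto\mu(\pi)e^{N\ip z{\theta_\pi}}$, and let $x(z)$ be the mean of $\theta_\pi$ under $\nu_z$. If $z=q\theta+\sqrt{q/N}\,G$, which is a multiple of $R_{\lambda q}$, then $\nu_z$ is the posterior of the assignment model. For constants $\varepsilon,\tau>0$, define
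\[
D_z(v):=\frac1{\varepsilon N}\log\sum_\pi\mu(\pi)\,e^{N\ip z{\theta_\pi}+\varepsilon N|\theta_\pi-v|^2}+\frac{2\tau}{\sqrt n}\|v\|_1,\qquad f(z):=\operatorname*{arg\,min}_vD_z(v).
\]
The function $D_z(v)-|v|^2$ is convex. This and the definition give the first two bounds below, and together they imply the third:
\begin{equation}\label{eq:D}
D_z(v)\ge\min D_z+|v-f(z)|^2,\qquad |D_z-D_{z'}|\le\frac{\|z-z'\|_*}\varepsilon,\qquad |f(z)-f(z')|^2\le\frac{\|z-z'\|_*}\varepsilon .
\end{equation}
This stability costs almost nothing.

\begin{lemma}\label{lem:den}
Fix $\omega,\gamma\in(0,1)$, and take $\tau=\omega/4$ and $\varepsilon=\omega^3/4000$. For large $n$ and every $q\in[\omega,1]$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:den}
\big|\theta-f\big(q\theta+\sqrt{q/N}\,G\big)\big|^2\le1-m(\lambda(q-\omega))+\omega .
\end{equation}
\end{lemma}

The optimality condition for $v=f(z)$ reads, entrywise,
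\begin{equation}\label{eq:soft}
v=\big(x(z-2\varepsilon v)-\tau/\sqrt n\big)_+ .
\end{equation}
Thus $f(z)$ lies in $\cD$ and has at most $1/\tau$ non-zero entries per row. Let $\cK$ be the set of all such matrices whose entries are multiples of $n^{-7/2}$. Then $\log|\cK|=O(n\log n)$.

We can compute $v\in\cK$ with $D_z(v)\le\min D_z+1/n$ in polynomial time, with failure probability at most $1/n$. Indeed, by \cite{JSV}, any law proportional to $\prod_iw_{i\pi(i)}$ with $w_{ij}\ge0$ can be sampled within total variation $\xi$, in time polynomial in the input size and $\log(1/\xi)$. Empirical averages therefore give $x(\cdot)$ to any inverse polynomial accuracy. The smooth part of $D_z$ is $2$-strongly convex with an $O(N)$-Lipschitz gradient, so proximal gradient descent finds a point within $n^{-5}$ of $f(z)$. Insert this point in the right side of \eqref{eq:soft}, with an empirical average in place of $x$, and round down. The result is in $\cK$ and within $O(n^{-3})$ of $f(z)$. This suffices, because $D_z$ is $O(\sqrt n)$-Lipschitz on the unit ball.

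\subsection{The algorithm}
Set
\[
\kappa_0:=e^{-24/\delta},\qquad \Delta:=\Big\lceil\frac{2400}{\kappa_0\delta^2}\Big\rceil,\qquad\omega:=\Big(\frac\delta{8\Delta}\Big)^2,\qquad T:=\lceil2/\delta\rceil+1,
\]
and take $\tau,\varepsilon$ as in Lemma~\ref{lem:den}. Call $(i,j)$ a \emph{candidate} if $L_{ij}\ge\kappa_0n$. Keep the candidates whose row and column each contain at most $\Delta$ candidates. Let $v^0\in\cK$ equal $1/(\Delta\sqrt n)$, rounded down, on these pairs, and zero elsewhere.

Draw a standard Gaussian $g\in\dR^{n\times n}$. A \emph{schedule} consists of a length $\ell\le T$ and coefficients $a_{ts},b_{ts},c_t$ in $(\log n)^{-2}\mathbb Z\cap[-\log n,\log n]$, for $0\le s<t\le\ell$. For $\mathbf u=(u^1,\dots,u^\ell)\in\cK^\ell$ and $u^0:=v^0$, it defines the fields
\begin{equation}\label{eq:field}
z^t(\mathbf u):=\sum_{s<t}\big(a_{ts}\,Qu^s+b_{ts}\,u^s\big)+c_t\,g/\sqrt N .
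\end{equation}
A \emph{run} is a sequence $\mathbf v\in\cK^\ell$ such that each $v^t$ minimizes $D_{z^t(\mathbf v)}$ up to an additive error $1/n$. The algorithm computes one run, step by step, for each of the $(\log n)^{O(1)}$ schedules, and lists the last iterates. Trying all schedules spares us from identifying the Onsager correction of approximate message passing.

\subsection{Analysis of the algorithm}
\begin{proof}[Proof of Proposition~\ref{prop:list}]\,
\paragraph{First step: typical attributes.} Since $m(0)\ge\delta$, Lemma~\ref{lem:spec} with $C=8/\delta$ shows that each true pair is a candidate with probability at least $\delta/2$. These events are independent, so w.h.p.\ there are at least $\delta n/3$ true candidates. For a false pair $\E L_{ij}=1$. By Markov's inequality, used twice, there are at most $100n/(\kappa_0\delta)$ false candidates with probability at least $1-\delta/100$. In that case at most $\delta n/12$ rows and columns are discarded. At least $\delta n/4$ true pairs are then kept, and
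\begin{equation}\label{eq:init}
\ip\theta{v^0}^2\ge\omega .
\end{equation}
Apply Lemma~\ref{lem:den} with $\gamma=\delta\omega/200$. With probability at least $1-\delta/100$, the pair $(S,\ps)$ is such that \eqref{eq:den} has conditional probability at least $1/2$, for every multiple $q$ of $\omega$ in $(0,1]$. We fix $(S,\ps)$ satisfying this and \eqref{eq:init}. It remains to show that the algorithm then succeeds w.h.p.

\paragraph{Second step: a good run for the spiked matrix.} Replace $Q$ by $\Qo$ in \eqref{eq:field}. We claim that w.h.p.\ some schedule has a run with
\begin{equation}\label{eq:good}
|\theta-v^\ell|^2\le1-\bar q-3\delta/4 .
\end{equation}
We build the schedule adaptively, using $\theta$. Given $v^0,\dots,v^t$, let $e_0,\dots,e_t$ be their Gram--Schmidt basis, $P_t$ the projection on their span, and $p_t:=|P_t\theta|^2$. By \eqref{eq:init}, $p_t\ge\omega$. With a fresh standard Gaussian $g'_t$, put $g_t:=(I-P_t)We_t+P_tg'_t$. Then
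\[
\Qo P_t\theta=p_t\theta+\frac1{\sqrt N}\sum_{s\le t}\ip\theta{e_s}g_s+y_t,\qquad y_t:=\frac1{\sqrt N}\sum_{s\le t}\ip\theta{e_s}P_s(We_s-g'_s).
\]
Let $q:=\omega\lfloor p_t/\omega\rfloor$, and define
\begin{equation}\label{eq:z}
z:=\frac q{p_t}\big(\Qo P_t\theta-y_t\big)+\sqrt{q-\frac{q^2}{p_t}}\,\frac g{\sqrt N}=q\theta+\sqrt{\frac qN}\Big(\alpha_{-1}g+\sum_{s=0}^t\alpha_sg_s\Big).
\end{equation}
Here $\alpha$ is a unit vector, because $\sum_s\ip\theta{e_s}^2=p_t$. Both $P_t\theta$ and $y_t$ lie in the span of the iterates, so $z$ has the form \eqref{eq:field} with real coefficients. Round them to the grid to obtain $z^{t+1}$, and let $v^{t+1}$ be $f(z^{t+1})$ rounded down to $\cK$. We stop after this step if $p_t\ge\bar q$ or $t+1=T$. We also stop if a coefficient is out of range or the iterates become linearly dependent.

The vector $e_t$ is a function of $g$ and $(We_s,g'_s)_{s<t}$. Given these, the compression of $W$ to the orthogonal complement of $e_0,\dots,e_{t-1}$ is still a GOE. Hence $g,g_0,g_1,\dots$ are i.i.d.\ standard Gaussians, where we complete the sequence up to $g_T$ with fresh ones after stopping. The following hold w.h.p.
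\begin{enumerate}
\item[(a)] The quantities $\max_{u\in\cK}\|\Qo u\|_*$, $\|g\|_*/\sqrt N$ and $\|g_s\|_*/\sqrt N$ are $O(\sqrt{\log n})$. This is a union bound over $e^{O(n\log n)}$ Gaussian variables.
\item[(b)] We have $|y_t|=O(\sqrt{\log n})$. Indeed the $e_s$ are supported on $O(n)$ coordinates, all principal submatrices of $W$ of that size have operator norm $O(\sqrt{n\log n})$, and $\E|P_sg'_s|^2\le s+1$.
\item[(c)] For all multiples $q$ of $\omega$ in $(0,1]$ and all unit $\alpha\in\dR^{T+2}$, inequality \eqref{eq:den} holds up to $o(1)$ with $G=\alpha_{-1}g+\sum_s\alpha_sg_s$. To see this, fix $q$ and $\alpha$. By Gaussian isoperimetry, $G$ is within $N^{1/4}$ of a point satisfying \eqref{eq:den}, except with probability $e^{-\sqrt N/2}$. Apply \eqref{eq:D}, take a union bound over a $1/n$-net of vectors $\alpha$, and extend to all $\alpha$ by (a) and \eqref{eq:D}.
\end{enumerate}
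On these events we show by induction that each iterate used is at distance at least $\delta/4$ from the span of the earlier ones. Suppose this holds for $v^1,\dots,v^t$. Since also $|v^0|^2\ge\omega$, (b) shows that the coefficients of \eqref{eq:z} are $O(\sqrt{\log n})$, hence in range. By (a), $\|z^{t+1}-z\|_*=o(1)$. By (c), \eqref{eq:D} and the hypothesis on the non-decreasing function $m$,
\[
|\theta-v^{t+1}|^2\le1-m(\lambda(q-\omega))+2\omega\le1-\min(p_t,\bar q)-\delta+4\omega\le1-\min(p_t,\bar q)-\frac{3\delta}4 .
\]
If $p_t\ge\bar q$, this is \eqref{eq:good}. Otherwise $p_{t+1}\ge p_t+3\delta/4$, and the distance from $v^{t+1}$ to the earlier span is at least $\sqrt{1-p_t}-|\theta-v^{t+1}|\ge\delta/4$. The second case occurs fewer than $T$ times, which proves the claim.

Consequently, for $g$ in a set of probability $1-o(1)$, the claim holds with conditional probability at least $1/2$. Fix such a $g$. By the pigeonhole principle, some fixed schedule has a run satisfying \eqref{eq:good} with probability at least $(\log n)^{-O(1)}$. Fix this schedule.

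\paragraph{Third step: runs as near-minimizers of one function.} In this step $Q$ denotes any operator. Call it \emph{regular} if
\[
\Lambda(Q):=\max_{u,u'\in\cK}\big(\|Qu-Qu'\|_*-|u-u'|\log n\big)\le3\zeta .
\]
Let $\mathsf L:=\log^3n$, $w_\ell:=1$ and $w_t:=(\mathsf L^2w_{t+1})^2$ for $t<\ell$. All these weights are $(\log n)^{O(1)}$. Define
\[
J_Q(\mathbf u):=\sum_{t=1}^\ell w_t\,D_{z^t(\mathbf u)}(u^t).
\]
Suppose that $Q$ is regular and $\mathbf v$ is a run. Take any $\mathbf u\in\cK^\ell$, and write $d_t:=|u^t-v^t|$. By \eqref{eq:D},
\[
D_{z^t(\mathbf u)}(u^t)\ge D_{z^t(\mathbf v)}(u^t)-\mathsf L\Big(\zeta+\sum_{s<t}d_s\Big),\qquad D_{z^t(\mathbf v)}(u^t)\ge D_{z^t(\mathbf v)}(v^t)+\frac{d_t^2}2-\frac2n .
\]
Summing with the weights gives
\begin{equation}\label{eq:lex}
J_Q(\mathbf u)-J_Q(\mathbf v)\ge\frac{d_\ell^2}2+\sum_{s=1}^{\ell-1}\Big(\frac{w_sd_s^2}2-T\mathsf L\,w_{s+1}d_s\Big)-o(1)\ge\frac{d_\ell^2}2-o(1),
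\end{equation}
because each bracket is at least $-T^2/(2\mathsf L^2)$. Now let
\[
\cU:=\{\mathbf u\in\cK^\ell:|\theta-u^\ell|^2>1-\bar q-\delta/2\},\qquad\Gap(Q):=\min_{\cU}J_Q-\min_{\cK^\ell}J_Q .
\]
The set $\cU$ is non-empty, since it contains $0$. For regular $Q$, \eqref{eq:lex} has two consequences.
\begin{enumerate}
\item[(A)] If some run satisfies \eqref{eq:good}, then $d_\ell\ge\delta/8$ on $\cU$, so $\Gap(Q)\ge\delta^2/128-o(1)$.
\item[(B)] If some run lies in $\cU$, then $\Gap(Q)\le o(1)$.
\end{enumerate}

\paragraph{Fourth step: back to the graphs.} A union bound gives $\Lambda(\Qo)\le0$ with probability at least $1-1/n$. By (A) and the choice of schedule, $\Gap(\Qo)\ge\delta^2/130$ with probability at least $(\log n)^{-O(1)}$. But $\Gap(\Qo)$ is $(\log n)^{O(1)}N^{-1/2}$-Lipschitz in the standard Gaussians defining $W$. By Gaussian concentration, $\Gap(\Qo)\ge\delta^2/150$ with probability at least $1-1/n$.

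Each $J_Q(\mathbf u)$ is a tame function of the values $Q(u,\theta_\pi)$, $u\in\cK$. The minima in $\Gap$ and the maximum in $\Lambda$ have $e^{O(n\log n)}$ terms. Softening them with $|b|=n/\zeta^2$ shows that $\Gap$ and $\Lambda$ are within $\zeta$ of tame functions. Apply \eqref{eq:transfer} to $\Lambda$ and to $-\Gap$. W.h.p.\ the graph operator $Q$ is regular and $\Gap(Q)\ge\delta^2/200$. By (B), no run of this schedule lies in $\cU$, and in particular the computed one does not.
\end{proof}

\subsection{Selecting from the list}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\xi:=1/\log n$ and $c:=1-\xi$. We split $B$ into a working copy $B'$ and a validation part $B''$, using an independent copy $B^\circ$ of $B$. In the Gaussian case, put $B':=cB+\sqrt{1-c^2}B^\circ$ and $B'':=(B-cB')/(1+c)$. In the Bernoulli case, mark each pair of nodes independently with probability $\xi$. Put $(B',B'')=(B^\circ,B)$ on marked pairs, and $(B',B'')=(B,0)$ elsewhere.

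In both cases $(A,B')$ follows our model with correlation $c\rho$. Run the algorithm of Proposition~\ref{prop:list} on it with parameter $\delta/2$, and add $0$ to the list. If $q_\delta>0$, then $m(c^2\lambda q)\ge c^2q+\delta\ge q+\delta/2$ on $[0,q_\delta]$. So with probability at least $1-\delta/40$, the list contains an element with squared error at most $1-q_\delta-\delta/4$.

To analyze the selection, relabel so that $\ps=\mathrm{id}$, and let $M$ be the maximum of $1$ and the absolute entries of $A$ and $B'$. Given $(S,A,B')$ and the list, the entries of $B''$ above the diagonal are independent with bounded variance. Their conditional means in the two cases are
\[
\xi\rho\,\frac{A_{ij}-c\rho B'_{ij}}{1-c^2\rho^2}\qquad\text{and}\qquad\frac{\xi\rho A_{ij}}{1+c\rho A_{ij}B'_{ij}},
\]
and both equal $\xi\rho A_{ij}+O(\rho^2M)$. For $v\in\cD$, the entries of $v^\top Av$ are at most $M/n$ in absolute value. So $s(v):=\ip{v^\top Av}{B''}/(\xi\rho n)$ has conditional mean $\ip\theta v^2+O(\Gamma/n^2+\rho M^2/\xi)$ and conditional variance $O(M^2/(\xi^2N))$. By Chebyshev's inequality, w.h.p.\ $s(v)=\ip\theta v^2+o(1)$ over the whole list.

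Since $\ip\theta v\ge0$, the quantity $1+|v|^2-2\sqrt{s(v)_+}$ estimates $|\theta-v|^2$ up to $o(1)$. Let $\widetilde v$ minimize it over the list. The squared error never exceeds $2$. Hence $\E|\theta-\widetilde v|^2\le1-q_\delta-\delta/4+\delta/20+o(1)$ when $q_\delta>0$.

It remains to cover $q_\delta=0$ without knowing $q_\delta$. Let $\widehat v$ be the projection of $\widetilde v$ on the affine hull of the $\theta_\pi$ if its estimated error is at most $1-\delta/8$, and let $\widehat v$ be the prior mean $\E\theta$ otherwise. Projection does not increase the error, so the bound for $q_\delta>0$ is preserved. To obtain risk at most $1$ in all cases, compute an empirical average $\widehat x$ with $\E|\widehat x-x(0)|^2\le n^{-2}$, and output $\widehat x$ instead whenever $|\widehat x|^2\le1/\log n$. On that event the posterior risk of $\widehat x$ given $S$ is $1-|x(0)|^2+|\widehat x-x(0)|^2$, where $|x(0)|^2\ge1/n$. On the complementary event, also replace the fallback $\E\theta$ by $\widehat x$.

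We check this final rule. When $q_\delta>0$, \eqref{eq:init} holds on the success event of Proposition~\ref{prop:list}. Its conditional probability given $S$ is $O(|x(0)|)$ by Markov's inequality, so the replacement affects that event with probability $o(1)$, and $\E|\theta-\widehat v|^2\le1-q_\delta$ for large $n$. When $q_\delta=0$, we argue conditionally on $(S,\widehat x)$ with $|\widehat x|^2>1/\log n$. For this purpose the fallback on this event is scaled to $\widehat x/\log n$, which leaves the case $q_\delta>0$ unchanged. The fallback always has squared error at least $1-2/\log n$. A validated $\widetilde v$ is therefore better than the fallback, unless some estimate is off by $\delta/16$. By the bounds above this has conditional probability at most $n^{-1/3}$. The conditional risk is thus at most
\[
1-\frac{|\widehat x|^2}{\log n}+O(n^{-1/3})+O(|\widehat x-x(0)|)\le 1-\frac1n+O(\log^2n)\,|\widehat x-x(0)|^2 .
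\]
Taking expectations over both events gives $\E|\theta-\widehat v|^2\le1$.
\end{proof}

\subsection{Bayes-optimality}
\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\bar x:=\E[\theta\mid S,A,B]$, so that $\E|\widehat v-\bar x|^2=\E|\theta-\widehat v|^2-\MMSE$. Let $\widehat\pi$ maximize $\ip{\widehat v}{\theta_\pi}$, which is a linear assignment problem. For any estimator $\widetilde\pi$,
\[
\E\ov(\widetilde\pi,\ps)=\E\ip{\bar x}{\theta_{\widetilde\pi}}\le\E\ov(\widehat\pi,\ps)+2\E|\widehat v-\bar x| .
\]
By Theorem~\ref{thm:alg}, it is thus enough to find, for every $\kappa>0$, some $\delta>0$ with $\MMSE\ge1-q_\delta-\kappa-o(1)$.

In case $(i)$, let $q_\infty$ be the smallest fixed point. Theorem~\ref{thm:risk}$(ii)$ and \eqref{eq:Psi} give $\MMSE\to1-q_\infty$. Since $m_\infty(q)>q$ on $[0,q_\infty)$, we have $q_\delta\ge q_\infty-\kappa$ for small $\delta$ and large $n$.

In cases $(ii)$ and $(iii)$ we show that, for large $n$, $q-m(\lambda q)$ increases by at least some $c(\kappa)>0$ over every subinterval of $[0,1]$ of length at least $\kappa$. Take $\delta=c(\kappa)/2$. Then $\Psi'_\lambda\le-\lambda\delta/2$ on $[q_\delta+\kappa,1]$, and Theorem~\ref{thm:risk}$(ii)$ gives the required bound.

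In case $(ii)$, $\log L_{1\ps(1)}$ has the law of $I+\frac\eta2\sum_{k\le d}(U_k^2-V_k^2)$, where $I=-\frac d2\log(1-\eta^2)$ and the $U_k,V_k$ are independent standard Gaussians. Its variance is $s^2:=d\eta^2\to\infty$. The central limit theorem and Lemma~\ref{lem:spec} with $C=\sqrt s$ give, uniformly in $q\in[0,1]$,
\[
m(\lambda q)=\dP\Big(Z\le\frac{I-\log n+\lambda q/2}s\Big)+o(1).
\]
As $\lambda/(2s)\le\sqrt{2\pi}$, the main term increases by at most $\dP(|Z|\le u\sqrt{\pi/2})$ over an interval of length $u$. The function $u-\dP(|Z|\le u\sqrt{\pi/2})$ is strictly increasing and vanishes at $0$, which gives the claim.

In case $(iii)$, we use the standard identity which expresses $nm'(t)$ as the expected squared Frobenius norm of the posterior covariance of $\sqrt n\,\theta$. The posterior factorizes over the components. The covariance block of $C$ is positive semidefinite with trace at most $k_C-1$. Hence $m'\le\chi$, which gives the claim.
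\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:comp}}
Relabel so that $\ps=\mathrm{id}$. Let $M$ denote the maximum of $1$ and the absolute values of the edge weights involved. Each fixed moment of $M$ is $n^{o(1)}$.

\paragraph{First step: the bound on $\Gamma$.} Doubly substochastic matrices are convex combinations of partial permutation matrices, of which there are at most $(n+1)^n$. By bilinearity we may take $U,V$ of this form. Then
\[
\E\tr(AUAV)=\sum_{i\ne j}(U_{jj}V_{ii}+U_{ji}V_{ji})=\tr U\tr V+O(n).
\]
As a quadratic form in $(A_{ij})_{i<j}$, the trace has operator norm at most $2$, hence Frobenius norm at most $2n$. By the Hanson--Wright inequality, it deviates from its mean by $x$ with probability at most $2\exp(-c\min(x^2/n^2,x))$. A union bound gives the claim.

\paragraph{Second step: Gaussian edges.} Write $B=\rho A+\sqrt{1-\rho^2}\,\Xi$, with $\Xi$ an independent copy of $A$. For $u=U/\sqrt n$ and $v=V/\sqrt n$ in $\cD$, we have $Q(u,v)=\ip CB/(\rho n^2)$ with $C:=U^\top AV$. Given $A$, these values form a Gaussian vector. Its mean $\ip CA/n^2$ is within $\Gamma/n^2$ of $\ip\theta u\ip\theta v$. For the covariance, note that
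\[
\E\big[\ip C\Xi\ip{C'}\Xi\mid A\big]=\ip C{C'}+\ip C{C'^\top}-2\sum_jC_{jj}C'_{jj},
\]
where $|C_{jj}|\le M$. Products of doubly substochastic matrices are doubly substochastic. So $\ip C{C'}=\tr(AUU'^\top AV'V^\top)$ is within $\Gamma$ of $\ip U{U'}\ip V{V'}$, and likewise for the second term. The covariances of $Q$ and $\Qo$ therefore differ entrywise by
\[
O\big(N^{-1}(\rho^2+\Gamma/n^2+M^2/n)\big).
\]
By Gaussian interpolation, $|\E[\Phi(Q)\mid A]-\E\Phi(\Qo)|$ is at most $n^{o(1)}$ times the largest difference of means, plus $n^{1+o(1)}$ times the largest difference of covariances. Averaging over $A$ gives $n^{-1/2+o(1)}$.

\paragraph{Third step: Bernoulli edges.} We use Lindeberg's method \cite{Cha}, replacing the pairs $(a,b)=(A_{ij},B_{ij})$ by Gaussian pairs one at a time. As a function of one pair,
\[
Q(u,v)=Q_0(u,v)+a\,Q_1(u,v)+b\,Q_2(u,v)+ab\,Q_3(u,v).
\]
The $Q_k$ are independent of $(a,b)$, and $|Q_k(u,v)|\le4M/(\rho n^2)=O(Mn^{-3/2})$ for $k\ge1$. Expand $\Phi$ to second order around $Q_0$. The expectations of $a,b,a^2,b^2,ab$ agree under the two laws. Those of $a^2b$, $ab^2$ and $a^2b^2-1$ are $O(\rho)$ under both. One replacement thus costs at most
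\[
\rho\,n^{1+o(1)}n^{-3}+n^{2+o(1)}n^{-9/2}=n^{-5/2+o(1)},
\]
and there are fewer than $n^2$ replacements.

Finally, let $|J-\Phi|\le\zeta$ with $\Phi$ tame. Let $\psi$ be a smooth step from $0$ at $a+\zeta$ to $1$ at $a+2\zeta$. Applying the comparison to the tame function $\psi\circ\Phi$ gives \eqref{eq:transfer}. \qed

\section{Proof of Lemmas~\ref{lem:conc} and \ref{lem:spec}}
Put $w_{ij}:=L_{ij}\exp(\sqrt t\,(R_t)_{ij}-t/2)$. The posterior of the assignment model is proportional to $\prod_iw_{i\pi(i)}$. Let $M_i$ be the probability that it gives to the true partner of node $i$. Then $\E M_i=m(t)$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By symmetry take $\ps=\mathrm{id}$, so that $\mathcal H_t=\log\sum_\pi\prod_kw_{k\pi(k)}/w_{kk}$. Let $\mathcal H^{(i)}$ be the same expression with the sum restricted to $\pi(i)=i$. It does not depend on $(X_i,Y_i)$, nor on row $i$ or column $i$ of $R_t$. Moreover $\mathcal H_t-\mathcal H^{(i)}=-\log M_i$. Since node $i$ has $n$ possible partners, $\dP(M_i\le e^{-x}/n)\le e^{-x}$. With $k=\log n$, this gives $\|\log M_i\|_{L^k}=O(\log n)$.

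Consider the Doob martingale of $\mathcal H_t$ which, at time $i$, has revealed the first $i$ attribute pairs and the leading $i\times i$ block of $R_t$. The term $\mathcal H^{(i)}$ contributes nothing to its $i$-th increment. That increment therefore has $L^k$ norm $O(\log n)$. The inequalities of Burkholder and Minkowski give $\|\mathcal H_t-\E\mathcal H_t\|_{L^k}=O(k\sqrt n\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $O_i$ consist of $X_i$ and row $i$ of $R_t$. Given $(Y,\ps)$, the $O_i$ are independent, and $O_i$ has density $w_{i\ps(i)}$ with respect to a fixed probability measure. The posterior probability of the true partner of node $1$, given only $(O_1,Y)$, is
\[
M':=w_{1\ps(1)}\Big/\sum_jw_{1j},
\]
and $\log w_{1\ps(1)}$ has the law of $\iota_t$. Conditioning on more data increases the second moment of a posterior mean, so $\E M_1\ge\E M'$. The other weights in the row have conditional mean one, and Jensen's inequality gives the lower bound.

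For the upper bound, conditional independence yields $I(\ps;O\mid Y)\le\sum_iI(\ps(i);O_i\mid Y)=n(\log n+\E\log M')$. Hence
\[
-n\,\E\log M_1\ge H(\ps\mid O,Y)\ge\log n!-n\log n-n\,\E\log M',
\]
so that $\E\log(M_1/M')\le1$. Since $\E[M'/M_1]\le1$, the positive part of $\log(M_1/M')$ has mean at most $2$. Thus $M_1/M'>e^C$ with probability at most $2/C$. Also $\frac1n\sum_jw_{1j}$ is the density of $O_1$ given $Y$, so it is below $e^{-C}$ with probability at most $e^{-C}$. Outside these two events, $M_1\ge e^{-C}$ implies $w_{1\ps(1)}\ge ne^{-3C}$. Therefore
\[
\E M_1\le\dP(\iota_t\ge\log n-3C)+2/C+2e^{-C}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:den}}
We show that a slight increase in the signal makes the posterior mass of poorly estimated permutations exponentially small. Let $z_s:=s\theta+N^{-1/2}\mathsf b_s$, with $\mathsf b$ a standard Brownian motion. Write $\nu_s:=\nu_{z_s}$ and $x_s:=x(z_s)$. This is Eldan's stochastic localization, in the form described in \cite{EM}. In the filtration generated by $S$ and $z$, the process $x_s$ is a martingale with $\E|x_s|^2=m(\lambda s)$. By It\^o's formula,
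\begin{equation}\label{eq:filter}
d\nu_s(\pi)=\sqrt N\,\nu_s(\pi)\ip{\theta_\pi-x_s}{d\bar{\mathsf b}_s},\qquad d\bar{\mathsf b}_s=d\mathsf b_s+\sqrt N(\theta-x_s)\,ds,
\end{equation}
where $\bar{\mathsf b}$ is a Brownian motion in that filtration. Set $\kappa:=\omega/20$, so that $\varepsilon=\kappa^2\omega/10$. Fix an integer $k>2/(\gamma\kappa^3)$.

\paragraph{First step: a reliable reference point.} Cut $[q-\omega,q-\omega/2]$ into $k$ equal intervals. On one of them, say $[s_0,s_1]$, the function $m(\lambda s)$ increases by at most $1/k$. Put $v:=x_{s_0}$ and $r:=1-m(\lambda s_0)$. By Doob's inequality, $|x_s-v|\le\kappa$ on $[s_0,s_1]$, except with probability $1/(k\kappa^2)$. Applying \eqref{eq:filter} at $\pi=\ps$ gives
\[
\log\nu_{s_1}(\ps)-\log\nu_{s_0}(\ps)=\frac N2\int_{s_0}^{s_1}|\theta-x_s|^2ds+O_{\dP}(\sqrt N).
\]
By Lemma~\ref{lem:conc}, the left side equals $n(h(\lambda s_0)-h(\lambda s_1))+o_{\dP}(N)$, which is at most $\frac N2(s_1-s_0)r+o_{\dP}(N)$. So $|\theta-x_s|^2\le r+o_{\dP}(1)$ for some $s\in[s_0,s_1]$. Since $(\sqrt r+\kappa)^2\le r+3\kappa$,
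\begin{equation}\label{eq:ref}
\dP\big(|\theta-v|^2>r+4\kappa\big)\le\frac1{k\kappa^2}+o(1).
\end{equation}

\paragraph{Second step: exponential decay.} The affine function $\varphi(u):=1-2\ip uv+|v|^2$ is $2$-Lipschitz, and $\varphi(\theta_\pi)=|\theta_\pi-v|^2\in[0,2]$. For $s\ge s_0$, the mass $\nu_s\{\varphi>r+4\kappa\}$ is a martingale whose mean is bounded by \eqref{eq:ref}. With probability at least $1-\gamma/2-o(1)$ it never exceeds $\kappa$. On that event, $\varphi(x_s)\le r+6\kappa$ for all $s\in[s_0,q]$.

Let $\mathcal B:=\{\pi:\varphi(\theta_\pi)>r+8\kappa\}$. If $\mathcal B$ has positive mass, let $x'_s$ be the mean of $\theta_\pi$ under $\nu_s(\cdot\mid\mathcal B)$. Then $\varphi(x'_s)>r+8\kappa$, so $|x'_s-x_s|\ge\kappa$ on the event above. Summing \eqref{eq:filter} over $\mathcal B$,
\[
d\log\nu_s(\mathcal B)=\sqrt N\ip{x'_s-x_s}{d\bar{\mathsf b}_s}-\frac N2|x'_s-x_s|^2ds .
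\]
The stochastic integral is $O_{\dP}(\sqrt N)$, and $q-s_0\ge\omega/2$. So with probability at least $1-\gamma/2-o(1)$,
\[
\nu_q(\mathcal B)\le e^{-N\kappa^2\omega/5}=e^{-2\varepsilon N},\qquad\text{and hence}\qquad\sum_\pi\nu_q(\pi)e^{\varepsilon N|\theta_\pi-v|^2}\le2e^{\varepsilon N(r+8\kappa)}.
\]

\paragraph{Third step: conclusion.} We have $D_{z_q}(f(z_q))\le D_{z_q}(v)$ and $\|v\|_1=\sqrt n$. With at least the same probability, therefore,
\[
\sum_\pi\nu_q(\pi)e^{\varepsilon N|\theta_\pi-f(z_q)|^2}\le2e^{\varepsilon N(r+8\kappa+2\tau)} .
\]
This event depends only on $(S,z_q)$, and $\nu_q$ is the law of $\ps$ given $(S,z_q)$. By Markov's inequality, $|\theta-f(z_q)|^2\le r+9\kappa+2\tau$ except with probability $\gamma/2+2e^{-\varepsilon\kappa N}+o(1)\le\gamma$. Since $9\kappa+2\tau\le\omega$ and $r\le1-m(\lambda(q-\omega))$, this proves \eqref{eq:den}. \qed

\end{document}
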